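\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Minimal designs for a dissipative knowledge-dynamics model:\\
$2s+2$ exact assessments for $s$-sparse transfer,\\
quadratically many binary responses under sequential practice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kostanian and Beklaryan model the mastery of $K$ concepts by a dissipative differential system, and
recover its parameters for $K=2$ from seven observation instants. We determine the exact minimum for
every $K$, for designs that are fixed in advance and record the mastery vector without noise.

Suppose the transfer matrix has a positive diagonal and at most $s$ nonzero entries per row, in
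unknown positions. Then $2s+2$ instants are necessary and sufficient, independently of $K$. In
particular, six instants determine a curriculum of any size in which each concept has at most one
prerequisite. The design replays one practice routine at $2s$ speeds, and needs neither genericity
nor bounds on the parameters. For $s<K$, excluding all denser matrices as well costs exactly one
more instant. For $K\ge2s$ the lower bounds persist on acyclic prerequisite graphs.

The saving has a statistical price when concepts are practised one at a time. For fixed $s\ge2$ and
parameters in a fixed compact range, we find the optimal noise amplification with $N$ instants up to
a constant factor, for $C_0\log K\le N\le K$. With calibrated items, recovering the graph takes at
least a constant times $K^2\max\{1,K/N\}$ binary responses, even if they are allocated adaptively.
This is attained up to logarithmic factors in the same range of $N$.
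\end{abstract}

\begin{keyword}
structural identifiability \sep learning dynamics \sep experimental design \sep
sparse recovery \sep rule of signs \sep Borsuk--Ulam theorem
\end{keyword}

\end{frontmatter}

%% =====================================================================
\section{Introduction}
%% =====================================================================

An experiment on learning has a limited number of occasions on which to assess its participants. A
course may cover hundreds of concepts and hold only a few examinations. Once a model of learning is
known to be identifiable, it is therefore natural to ask how many assessments identification takes,
and whether that number must grow with the curriculum.

We answer this for the model of Kostanian and Beklaryan \cite{kb}, whose unknowns are a transfer
matrix, practice gains and forgetting rates. For two concepts they prove identifiability from a rest
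period together with isolated practice of each concept at varying intensity. They describe a minimal
design with seven instants, and their formulas also use the derivative of the state. The method
reads each concept's effect while that concept is being practised. Carried over to $K$ concepts, it
uses a number of instants proportional to $K$, however few prerequisite relations there are.

This growth can be avoided without changing the kind of practice. Let the learner run through all
the concepts in a fixed order, and assess only at the end. Then repeat the run four times more
slowly, assess again, and continue. Because of forgetting, each assessment weights the run
differently. We show that two parameter sets can agree after $M$ such runs only if their acquisition
rates coincide or cross at least $M$ times along the run. Sparsity bounds the number of crossings,
and the length of the curriculum plays no role.

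Forgetting also limits the design. An assessment retains only a bounded amount of recent practice.
If concepts are practised one at a time, they must share that amount, so a design with few
assessments is only weakly sensitive to most of them. We quantify this loss for bounded noise and
for binary responses.

\paragraph{Contributions} Let the transfer matrix have a positive diagonal and at most $s$ nonzero
entries in each row.
\begin{enumerate}
\item For noise-free observation of the state under designs fixed in advance, the minimal number of
instants is exactly $2s+2$. If $s<K$ and denser alternatives must also be excluded, it is $2s+3$
(Theorem~\ref{thm:exact}). For $K=2$ the minimum is six.
\item For practice of one concept at a time, fixed $s\ge2$ and a fixed compact parameter range, the
optimal noise amplification with $N$ instants has order
\[
\frac KN\cdot\frac{\log K}{\log(N/\log K)}\qquad(C_0\log K\le N\le K).
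\]
For $8s+2\le N\le C_0\log K$ it is $K^{1+\Theta(1/N)}$ up to constant factors
(Theorem~\ref{thm:noise}).
\item In the same setting, with known item parameters, recovering the graph from $N$ assessments
takes $\Omega(K^2\max\{1,K/N\})$ binary responses. This is sharp up to logarithmic factors for
$C_0\log K\le N\le K$ (Theorem~\ref{thm:binary}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes notation.
Section~\ref{sec:ident} treats exact observation and Section~\ref{sec:noise} noisy observation.
Sections~\ref{sec:discussion} and \ref{sec:conclusion} discuss the results and their limits. The
appendix constructs the noise-tolerant designs.

%% =====================================================================
\section{Related work}\label{sec:related}
%% =====================================================================

\subsection{Identifiability of knowledge dynamics}

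From \cite{kb} we take the model, the use of rest to find the forgetting rates, and the use of two
intensities to separate gains from transfer weights. That paper also proves a linear error bound for
$K=2$. It reports a companion analysis which obtains identifiability from discrete observations for
arbitrary $K$, and shows that one intensity is insufficient. We know the companion only through that
summary, which mentions neither sparsity nor a minimal number of observations. We do not claim
identifiability for general $K$ as new.

\subsection{Counting experiments in dynamical systems}

Sontag \cite{sontag} proved that, for analytic systems with $r$ parameters, $2r+1$ generic
experiments distinguish all distinguishable parameters, and that this number is optimal in general.
One row of our model involves $r=2s+2$ continuous unknowns, so his theorem already suggests a count
independent of $K$. Theorem~\ref{thm:exact} attains $r$ itself, with an explicit design on a single
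trajectory, simultaneously for all supports and parameter values.

Boull\'e, Halikias, Otto and Townsend \cite{boulle} give a zero--one law for recovering linearly
parameterised analytic systems from one input--response pair. Baranowski \cite{baranowski} uses
total positivity to obtain sharp sample counts for state reconstruction. In our problem only
finitely many states are recorded, and they depend nonlinearly on the unknown dynamics.

\subsection{Sparse recovery and pooled testing}

Proving uniqueness by counting sign changes is classical for Chebyshev systems \cite{karlin}. It
underlies the recovery of nonnegative $s$-sparse vectors and measures from $2s+1$ linear moments
\cite{donoho,decastro}. The additional difficulties here are the saturation of mastery and the state
that each run inherits from the preceding one. Lemmas~\ref{lem:dual} and \ref{lem:signs} deal with
them. Our lower bound for acyclic graphs adapts the Borsuk--Ulam argument for the van Kampen--Flores
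theorem \cite{matousek}.

Our noise-tolerant designs use superimposed codes in the manner of Kautz and Singleton \cite{kautz}.
The effect of forgetting resembles a bound on pool size in group testing \cite{gandikota}. The lower
bound for adaptive sampling follows the information-budget approach of Arias-Castro, Cand\`es and
Davenport \cite{arias}, with a budget that comes from the dynamics.

%% =====================================================================
\section{The model}\label{sec:model}
%% =====================================================================

\subsection{State and governing equation}

A \emph{schedule} is a measurable map $\bm p:[0,\infty)\to\mathbb R_{\ge0}^K$. It is
\emph{sequential} if at most one coordinate is nonzero at any time. The deterministic model of
\cite{kb} is
\begin{equation}
\dot k_i=u_i(t)(1-k_i)-\Lambda_ik_i,\qquad
u_i(t)=\sum_{j=1}^KA_{ij}\phi_j(p_j(t)),\qquad \phi_j(p)=1-e^{-\alpha_jp}.
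\label{eq:model}
\end{equation}
The unknown is $\theta=(\bm A,\bm\alpha,\bm\Lambda,\bm k(0))$, where $A_{ij}\ge0$, $A_{ii}>0$,
$\alpha_j>0$, $\Lambda_i>0$ and $\bm k(0)\in(0,1)^K$. Each equation is linear in $k_i$. Its explicit
solution stays in $(0,1)$ and depends continuously on $\theta$.

\subsection{Structure of the transfer matrix}

The \emph{prerequisite graph} has an edge $j\to i$ when $j\ne i$ and $A_{ij}>0$. Let $\Theta_{K,s}$
be the set of parameters for which every row of $\bm A$ has at most $s$ nonzero entries. Thus each
concept has at most $s-1$ prerequisites, and $\Theta_{K,K}$ is the whole parameter space. The graph
is unknown, and we impose no factorisation on $\bm A$.

\subsection{Observation model}

An \emph{assessment} is a pair $(\bm p,t)$. Its outcome is the vector $\bm k(t)$ under the schedule
$\bm p$, and taking it does not alter the state. A \emph{design of size $N$} is a list of $N$
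assessments fixed in advance. We write $F(\theta)\in\mathbb R^{N\times K}$ for its outcomes.

All designs constructed below use $N$ instants along one sequential, piecewise constant schedule.
The lower bounds allow each assessment its own schedule, started from the same $\bm k(0)$.

%% =====================================================================
\section{Structural identifiability with the fewest instants}\label{sec:ident}
%% =====================================================================

\subsection{Setting and definition}

\begin{definition}
A design \emph{identifies} a class $\mathcal C\subseteq\Theta_{K,K}$ if $F$ is injective on
$\mathcal C$. It \emph{certifies} $\mathcal C$ if $F(\theta)=F(\tilde\theta)$, with
$\theta\in\mathcal C$ and $\tilde\theta\in\Theta_{K,K}$, implies $\theta=\tilde\theta$.
\end{definition}

With a design that certifies $\Theta_{K,s}$, sparsity need not be assumed: a sparse parameter that
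fits the data is the only parameter that does.

\subsection{The replay design}

A \emph{pass} of length $h$ consists of $2K$ blocks of length $h/(2K)$. For $j=1,\dots,K$ in turn,
concept $j$ is practised alone, for one block at intensity $1$ and then for one block at
intensity $2$. Choose any $h_1>0$ and put
\[
h_n=4^{n-1}h_1,\qquad H=h_1+\dots+h_M .
\]
The \emph{replay design with $M$ passes} begins with a rest of length $H$. It continues with
consecutive passes of lengths $h_1,\dots,h_M$. The state is observed at time $0$, at time $H$, and
at the end of every pass, so the design has size $M+2$.

\subsection{Two lemmas}

We use Descartes' rule for exponential sums \cite{karlin}: a nontrivial real combination of $r$
distinct real exponentials has at most $r-1$ real zeros, counted with multiplicity.

\begin{lemma}[A pair of exponential sums]\label{lem:dual}
Let $m\ge0$ and $0=v_0<v_1<\dots<v_m$. Let $\gamma_1>0$, and let
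$0\le\gamma_n\le2\cdot4^{1-n}\gamma_1$ for $2\le n\le m+1$. There are real
$\lambda_1,\dots,\lambda_{m+1}$ for which
\[
P(v)=\sum_{n=1}^{m+1}\lambda_ne^{-h_nv},\qquad
Q(v)=\sum_{n=1}^{m+1}\gamma_n\lambda_ne^{-h_nv}
\]
have the following properties. The function $P$ vanishes exactly at $v_1,\dots,v_m$, changes sign at
each of them, and is positive on $(v_m,\infty)$. The function $Q$ is positive on $[v_m,\infty)$.
\end{lemma}

\begin{proof}
For $m=0$ take $\lambda_1=1$. Otherwise choose a nonzero solution of the $m$ linear equations
$P(v_l)=0$, $1\le l\le m$. By Descartes' rule these zeros are simple, there are no others, and
$\lambda_1\ne0$. Normalise $\lambda_1=1$. Since $h_1$ is the smallest exponent, $P>0$ beyond $v_m$.

Fix $n\ge2$. Apply to $P$ the $m-1$ operators $\frac{d}{dv}+h_l$ with $l\notin\{1,n\}$. By Rolle's
theorem each loses at most one zero in $[v_1,v_m]$. The resulting function
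\[
e^{-h_1v}\prod_{l\ne1,n}(h_l-h_1)+\lambda_ne^{-h_nv}\prod_{l\ne1,n}(h_l-h_n)
\]
therefore vanishes at some $v^*\le v_m$. As $h_n>h_1$, it follows that
\[
|\lambda_n|e^{-h_nv}\le\Pi_ne^{-h_1v}\quad(v\ge v_m),\qquad
\Pi_n:=\prod_{l\ne1,n}\frac{h_l-h_1}{|h_l-h_n|}.
\]
Each of the $n-2$ factors with $l<n$ is at most $1/3$. The factors with $l>n$ have product at most
\[
\prod_{r\ge1}(1-4^{-r})^{-1}\le\Bigl(1-\sum_{r\ge1}4^{-r}\Bigr)^{-1}=\frac32 .
\]
Hence, for $v\ge v_m$,
\[
\frac{Q(v)}{\gamma_1e^{-h_1v}}\ge1-\sum_{n\ge2}2\cdot4^{1-n}\cdot\frac32\cdot3^{2-n}
=1-\frac9{11}>0 .\qedhere
\]
\end{proof}

Fix a concept $i$ and drop its index. For $\tau\in[0,1]$, let $u(\tau)$ be its acquisition rate when
a fraction $\tau$ of the current pass remains. This step function is the same for every pass. We
call it the \emph{profile} of the concept, and disregard its values at the block boundaries. Sign
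changes are counted after deleting zero values.

\begin{lemma}[Rule of signs for replayed practice]\label{lem:signs}
Suppose that $\theta$ and $\tilde\theta$ give the same $M+2$ values of $k_i$ in the replay design.
Then $\Lambda_i=\tilde\Lambda_i$. If, in addition, the difference of profiles $\tilde u-u$ has at
most $M-1$ sign changes, then $u=\tilde u$.
\end{lemma}

\begin{proof}
\emph{Step 1 (rest).} Since $k(H)=k(0)e^{-\Lambda H}$, the forgetting rates agree. Let $y_0$ be the
value of $y=1-k$ at time $H$, and $y_n$ its value at the end of pass $n$. These values are common to
both parameters. From $\dot k\ge-\Lambda k$ and $k(H)\le e^{-\Lambda H}$ we get $k(t)\ge k(H)^2$ on
$[H,2H]$. Thus $y_n\le1-k(H)^2\le2y_0$, and the numbers
\[
\gamma_n:=\frac{y_{n-1}}{\Lambda h_n}
\]
satisfy the hypothesis of Lemma~\ref{lem:dual}.

\emph{Step 2 (one identity per pass).} Put $V(\tau)=\int_0^\tau(u(r)+\Lambda)\,dr$, and define
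$\tilde V$ likewise. Both functions are strictly increasing. Solving
$\dot y=\Lambda-(u+\Lambda)y$ over pass $n$ gives
\[
y_n=y_{n-1}e^{-h_nV(1)}+\Lambda h_n\int_0^1e^{-h_nV(\tau)}\,d\tau .
\]
Subtract the same formula for $\tilde V$, use $e^{-ha}-e^{-hb}=h\int_a^be^{-hv}dv$, and divide by
$\Lambda h_n^2$. With oriented integrals, the result is
\begin{equation}
\gamma_n\int_{V(1)}^{\tilde V(1)}e^{-h_nv}\,dv
+\int_0^1\!\int_{V(\tau)}^{\tilde V(\tau)}e^{-h_nv}\,dv\,d\tau=0,\qquad 1\le n\le M .
\label{eq:pass}
\end{equation}

\emph{Step 3 (crossings).} Suppose $u\ne\tilde u$. Then $W=\tilde V-V$ is a nonzero piecewise linear
function with $W(0)=0$. Let $m$ be its number of sign changes. There are points
$0<\xi_0<\dots<\xi_m$ at which $W$ strictly alternates in sign. Its increments over
$[0,\xi_0],[\xi_0,\xi_1],\dots,[\xi_{m-1},\xi_m]$ then alternate as well. So its derivative
$\tilde u-u$ has at least $m$ sign changes, and $m\le M-1$.

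Choose zeros $0<\tau_1<\dots<\tau_m<1$ of $W$ that cut $[0,1]$ into intervals on which $W$ is
alternately nonnegative and nonpositive. Exchanging the two parameters if necessary, assume that
$W\ge0$ on the last interval. Put $v_0=0$ and $v_l=V(\tau_l)=\tilde V(\tau_l)$.

\emph{Step 4 (contradiction).} Take $\lambda_n$, $P$ and $Q$ from Lemma~\ref{lem:dual}. Combining the
first $m+1$ identities \eqref{eq:pass} with weights $\lambda_n$ gives
\begin{equation}
\int_{V(1)}^{\tilde V(1)}Q(v)\,dv+\int_0^1\!\int_{V(\tau)}^{\tilde V(\tau)}P(v)\,dv\,d\tau=0 .
\label{eq:sum}
\end{equation}
The first term is nonnegative because $v_m\le V(1)\le\tilde V(1)$.

For the second term, set $\tau_0=0$, $\tau_{m+1}=1$ and $v_{m+1}=\infty$. If
$\tau\in[\tau_l,\tau_{l+1}]$, monotonicity places both $V(\tau)$ and $\tilde V(\tau)$ between $v_l$
and $v_{l+1}$. On $(v_l,v_{l+1})$ the sign of $P$ is $(-1)^{m-l}$, and also
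$(-1)^{m-l}W(\tau)\ge0$. The inner integral is therefore nonnegative for every $\tau$, and positive
wherever $W(\tau)\ne0$. The second term is positive, which contradicts \eqref{eq:sum}.
\end{proof}

\subsection{The minimal-design theorem}

\begin{theorem}[Exact number of instants]\label{thm:exact}
Let $1\le s\le K$.
\begin{enumerate}
\item[(a)] The least size of a design that identifies $\Theta_{K,s}$ is $2s+2$.
\item[(b)] If $s<K$, the least size of a design that certifies $\Theta_{K,s}$ is $2s+3$.
\item[(c)] If $K\ge2s$, both numbers are unchanged when $\Theta_{K,s}$ is replaced by its subclass
with acyclic prerequisite graph.
\end{enumerate}
The minima are attained by the replay designs with $2s$ and $2s+1$ passes, respectively.
\end{theorem}

\begin{proof}
\emph{Step 1 (profiles determine the parameters).} The profile of concept $i$ lists the numbers
$A_{ij}\phi_j(1)$ and $A_{ij}\phi_j(2)$. Since $A_{jj}>0$, the ratio
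$\phi_j(2)/\phi_j(1)=1+e^{-\alpha_j}$ determines $\alpha_j$. Every $A_{ij}$ follows. The initial
state is observed and the rest gives $\bm\Lambda$. For the upper bounds it is thus enough to show
that equal data force equal profiles.

\emph{Step 2 (sufficiency).} Let $S$ and $\tilde S$ be the supports of row $i$ under $\theta$ and
$\tilde\theta$. List the values of $\tilde u-u$ on the $2K$ blocks, delete the zeros, and count the
maximal runs of constant sign.

A concept outside $S\cup\tilde S$ contributes nothing. A concept in $S\cap\tilde S$ contributes at
most two runs. A concept in exactly one support contributes at most one, because its two blocks are
adjacent and have the same sign. If both parameters are in $\Theta_{K,s}$, the number of runs is
therefore at most
\[
2|S\cap\tilde S|+|S\triangle\tilde S|=|S|+|\tilde S|\le2s .
\]
There are at most $2s-1$ sign changes, and Lemma~\ref{lem:signs} applies with $M=2s$.

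Now suppose only that $|S|\le s$. A negative block belongs to a concept in $S$, and two negative
blocks of one concept are adjacent. So there are at most $s$ negative runs, and hence at most $2s$
sign changes. Lemma~\ref{lem:signs} applies with $M=2s+1$.

\emph{Step 3 (a family for the lower bounds).} Take $g=s$ for (a) and (b), and $g=1$ for (c). Put
$d=s-g$, $J=\{1,\dots,g\}$ and $E=\{g+1,\dots,g+2d+1\}$. The hypotheses give
$E\subseteq\{1,\dots,K\}$, except in (a) with $s=K$, where $E$ will not be used.

For $z\in[-1,1]^{2g+2}$ and $a\in\mathbb R_{\ge0}^E$, define $\theta(z,a)$ as follows. For
$i\notin J$, row $i$ of $\bm A$ is that of the identity matrix, $\alpha_i=\Lambda_i=1$ and
$k_i(0)=1/2$. For $i,j\in J$ and $l\in E$, set
\[
A_{ij}=2+z_j,\quad A_{il}=a_l,\quad\alpha_j=2+z_{g+j},\quad
\Lambda_i=2+z_{2g+1},\quad k_i(0)=\frac{2+z_{2g+2}}4 .
\]
All other entries of $\bm A$ vanish. The map $(z,a)\mapsto\theta(z,a)$ is injective. If $a$ has at
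most $d$ nonzero entries, then $\theta(z,a)\in\Theta_{K,s}$. If $g=1$, the graph is acyclic.

Under any schedule, the coordinates of $\bm k$ outside $J$ do not depend on $(z,a)$, and those in
$J$ coincide. The data of a design of size $N$ are therefore determined by a continuous function
$f(z,a)\in\mathbb R^N$.

\emph{Step 4 (necessity).} By the Borsuk--Ulam theorem \cite{matousek}, a continuous map from the
sphere $S^r$ to $\mathbb R^N$, with $N\le r$, takes equal values at some antipodal pair. Write $w_+$
and $w_-$ for the positive and negative parts of a vector $w$.

For certification, apply the theorem to $(z,w)\mapsto f(z,w_+)$ on the unit sphere of
$\mathbb R^{2g+2}\times\mathbb R^E$. This sphere has dimension $2s+2$. If $N\le2s+2$, we obtain
$(z,w)\ne0$ with $f(z,w_+)=f(-z,w_-)$. The two parameters are distinct. Since $|E|=2d+1$, one of
$w_+$ and $w_-$ has at most $d$ nonzero entries, so one of the parameters belongs to the class. The
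design does not certify it.

For identification, restrict $w$ to the subspace $\sum_lw_l=0$. The sphere now has dimension $2s+1$.
Put $\hat w=w-\operatorname{median}(w)\bm1$. The map $w\mapsto\hat w$ is continuous and odd, and on
this subspace it vanishes only at $0$. Both $\hat w_+$ and $\hat w_-$ have at most $d$ nonzero
entries. If $N\le2s+1$, applying the theorem to $f(z,\hat w_+)$ gives two distinct members of the
class with equal data. When $d=0$ we have $w=0$ throughout, so $E$ can be omitted and the case $s=K$
is included.
\end{proof}

\subsection{Consequences}

\paragraph{Six instants} For $s=2$ and $h_1=1$, the replay design observes at the times
\[
0,\quad85,\quad86,\quad90,\quad106,\quad170 .
\]
For $K=2$ it satisfies the excitation conditions of \cite{kb}. It replaces their seven instants by
six and uses no derivatives. No five states suffice. For every larger $K$, the same six times
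determine all parameters when each concept has at most one prerequisite.

\paragraph{The role of sparsity} For $s=K$ the upper bound is elementary, since one can observe after
every block of a single pass. The replay argument is needed for $s<K$. It shows that, in the worst
case, not knowing the graph costs nothing, because the lower bound in (a) already holds on one fixed
graph. The bound in (c) does not follow from counting parameters: the sparse acyclic family used
there has dimension only $s+3$.

%% =====================================================================
\section{Practical identifiability under sequential practice}\label{sec:noise}
%% =====================================================================

\subsection{Setting and definition}

Fix $s\ge2$ and $L\ge1$. Let $\Theta^L_{K,s}\subset\Theta_{K,s}$ consist of the parameters for which
all $\alpha_j$, all $\Lambda_i$ and all nonzero $A_{ij}$ lie in $[1/L,L]$, and
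$\bm k(0)\in[1/4,3/4]^K$. The positive constants $c,C,C_0$ depend only on $s$ and $L$, and in
Theorem~\ref{thm:binary} $c$ and $C$ also depend on the item parameters. The values of $c$ and $C$
may change from line to line. Throughout, $K$ exceeds a constant of the same kind.

\begin{definition}
The \emph{amplification} of a design is the least $\kappa\in[0,\infty]$ such that
\[
\|\theta-\tilde\theta\|_\infty\le\kappa\,\|F(\theta)-F(\tilde\theta)\|_\infty
\qquad\text{for all }\theta,\tilde\theta\in\Theta^L_{K,s},
\]
where the norms are entrywise; it is infinite if $F$ is not injective on the class. Let
$\kappa(K,N)$ be its infimum over designs of size $N$ with sequential schedules.
\end{definition}

This is the analogue, for state observations, of the robustness constant in \cite{kb}. If the data
have error at most $\epsilon$, any parameter of the class consistent with them has error at most
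$2\kappa\epsilon$. Conversely, an error guarantee $C^\dagger\epsilon$ for all $\epsilon$ implies
$C^\dagger\ge\kappa$, as one sees by supplying the midpoint of $F(\theta)$ and $F(\tilde\theta)$ as
data.

\subsection{A memory budget}

For two parameters and a common schedule, the difference $\zeta=k_i-\tilde k_i$ satisfies
\begin{equation}
\dot\zeta=-(u_i+\Lambda_i)\zeta+(u_i-\tilde u_i)(1-\tilde k_i)
-(\Lambda_i-\tilde\Lambda_i)\tilde k_i .
\label{eq:diff}
\end{equation}
Let $\theta^0$ have $\bm A=\bm I$, $\bm\alpha=\bm\Lambda=\bm1$ and $\bm k(0)=\frac12\bm1$. For
$j\ne i$, obtain $\theta^{ij}$ from it by setting $A_{ij}=1$. These parameters lie in
$\Theta^L_{K,s}$. Passing from $\theta^0$ to $\theta^{ij}$ changes only coordinate $i$ of the outcome
of an assessment $a$. Denote that change by $\Delta_{ij}(a)$.

\begin{lemma}[Memory budget]\label{lem:budget}
For every assessment $a$ with a sequential schedule and every $i$, we have $\Delta_{ij}(a)\ge0$ and
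$\sum_{j\ne i}\Delta_{ij}(a)\le1$.
\end{lemma}

\begin{proof}
Let $a=(\bm p,t)$. Solving \eqref{eq:diff} with $\theta=\theta^{ij}$ and $\tilde\theta=\theta^0$ gives
\[
0\le\Delta_{ij}(a)\le\int_0^te^{-(t-r)}\,\mathbf 1\{p_j(r)>0\}\,dr .
\]
The indicators have sum at most one.
\end{proof}

\subsection{Optimal noise amplification}

For $N>\log K$, put $x=N/\log K$ and $D=\log K/\log x$.

\begin{theorem}[Instants against robustness]\label{thm:noise}
For sequential designs on $\Theta^L_{K,s}$, with $K$ sufficiently large,
\begin{align}
c\,\frac{KD}N&\le\kappa(K,N)\le C\,\frac{KD}N &&\text{if }C_0\log K\le N\le K,\label{eq:large}\\
c\,K^{1+1/N}&\le\kappa(K,N)\le C\,K^{1+16s/N} &&\text{if }8s+2\le N\le C_0\log K.\label{eq:small}
\end{align}
The lower bound in \eqref{eq:small} also holds for $1\le N<8s+2$.
\end{theorem}

\begin{proof}
The upper bounds are proved in the appendix. For the lower bounds, take a design with finite
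amplification $\kappa$. For $2\le j\le K$, let $\bm b_j\in\mathbb R_{\ge0}^N$ list the values
$\Delta_{1j}(a)$ over its assessments. These vectors have pairwise $\ell_\infty$ distance at least
$1/\kappa$, so the integer vectors $\lfloor\kappa\bm b_j\rfloor$ are distinct.

By Lemma~\ref{lem:budget}, at least $(K-1)/2$ of the $\bm b_j$ have coordinate sum at most
$2N/(K-1)$. Counting nonnegative integer vectors with bounded sum gives
\begin{equation}
\binom{N+m}{m}\ge\frac{K-1}2,\qquad m:=\Bigl\lfloor\frac{2\kappa N}{K-1}\Bigr\rfloor .
\label{eq:pack}
\end{equation}
In particular $m\ge1$, and $\kappa\ge m(K-1)/(2N)$.

Let $C_0\log K\le N\le K$, where $C_0\ge e$. Then $D\le N$ and $N/D=x\log x\le x^2$. If
$m\le D/20$, then
\[
\log\binom{N+m}m\le m\log\frac{2eN}m\le\frac D{20}\log(40e\,x^2)
\le\frac{7D}{20}\log x=\frac7{20}\log K .
\]
This contradicts \eqref{eq:pack}. Hence $m>D/20$, which proves the lower bound in \eqref{eq:large}.

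Now let $N\le C_0\log K$. From \eqref{eq:pack} and $\binom{N+m}N\le(e(N+m)/N)^N$ we get
$1+m/N\ge K^{1/N}/9$. If $K^{1/N}\ge18$, then $m/N\ge K^{1/N}/18$, as required. Otherwise use the
fact that adding assessments cannot increase amplification:
\[
\kappa(K,N)\ge\kappa(K,\lceil C_0\log K\rceil)\ge cK\ge\tfrac c{18}K^{1+1/N}.\qedhere
\]
\end{proof}

\subsection{Binary responses}

Following \cite{kb}, an item that requires a nonempty set $U$ of concepts is answered correctly with
probability
\[
\sigma\Bigl(\beta\Bigl(\frac1{|U|}\sum_{i\in U}k_i-\frac12\Bigr)-\delta\Bigr),
\qquad\sigma(v)=\frac1{1+e^{-v}} .
\]
We take $\beta>0$ and $\delta$ fixed and known, and let all learners share $\theta$.

A \emph{strategy} makes $T$ queries and then outputs a graph. Each query chooses an assessment with
a sequential schedule and a set $U$, and receives a conditionally independent response. The choices
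may depend on earlier responses; if they do not, the strategy is \emph{non-adaptive}. A strategy
\emph{succeeds} if, for every $\theta\in\Theta^L_{K,s}$, it outputs the prerequisite graph with
probability at least $2/3$.

\begin{theorem}[Instants against responses]\label{thm:binary}
Let $K$ be sufficiently large.
\begin{enumerate}
\item[(a)] Every successful strategy has $T\ge cK^2$. If its assessments come from a list of size
$N$ fixed in advance, then also $T\ge cK^3/N$. For non-adaptive strategies, both bounds gain a factor
$\log K$.
\item[(b)] For $C_0\log K\le N\le K$, there is a successful non-adaptive strategy with at most $N$
instants on one schedule and $T\le CK^3D^2(\log K)/N$.
\end{enumerate}
In particular, for fixed $\rho>0$ and $K^\rho\le N\le K$, the optimal non-adaptive number of
responses has order $K^3(\log K)/N$, with constants depending also on $\rho$.
\end{theorem}

\begin{proof}
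(a) Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of the experiment under $\theta^0$ and
$\theta^{ij}$. Let $(a_r,U_r)$ be query $r$, and put
\[
\omega_{ri}=\frac{\mathbf 1\{i\in U_r\}}{|U_r|^2},\qquad
I_{ij}=\mathbb E_0\sum_{r=1}^T\omega_{ri}\Delta_{ij}(a_r)^2 .
\]
Bernoulli laws with logits $v$ and $\tilde v$ have Kullback--Leibler divergence at most
$(v-\tilde v)^2/8$, because $\sigma'\le1/4$. The chain rule gives
$\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\beta^2I_{ij}/8$.

Since $\sum_i\omega_{ri}\le1$, Lemma~\ref{lem:budget} gives $\sum_{i\ne j}I_{ij}\le T$. For a fixed
list of assessments, put $T_{ia}=\mathbb E_0\sum_r\omega_{ri}\mathbf 1\{a_r=a\}$, so that
$\sum_{i,a}T_{ia}\le T$. By the same lemma and the Cauchy--Schwarz inequality,
\[
\sum_{i\ne j}\sqrt{I_{ij}}\le\sum_{i,a}\sqrt{T_{ia}}\sum_{j\ne i}\Delta_{ij}(a)\le\sqrt{KNT}.
\]
Consequently, if $I_{ij}\ge b$ for at least half of the ordered pairs, then
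\begin{equation}
T\ge\frac{bK(K-1)}2,\qquad\text{and for a fixed list}\qquad T\ge\frac{bK(K-1)^2}{4N}.
\label{eq:info}
\end{equation}
Success forces total variation distance at least $1/3$ between $\mathbb P_0$ and each
$\mathbb P_{ij}$. By Pinsker's inequality, \eqref{eq:info} holds with $b=16/(9\beta^2)$.

For a non-adaptive strategy the law of the queries does not depend on $\theta$, so also
$\mathrm{KL}(\mathbb P_{ij}\|\mathbb P_0)\le\beta^2I_{ij}/8$. The events that the output is the single
edge $j\to i$ are disjoint. At least half of them therefore have $\mathbb P_0$-probability at most
$2/(K(K-1))$. For those pairs, the data-processing inequality gives
\[
\mathrm{KL}(\mathbb P_{ij}\|\mathbb P_0)\ge\frac23\log\frac{K(K-1)}2-\log2 .
\]
Thus \eqref{eq:info} holds with $b=c\log K$.

(b) Use the design of the appendix, whose amplification is at most $\bar\kappa=CKD/N$. At each
instant, query each single concept $\lceil C\bar\kappa^2\log K\rceil$ times. The response probability
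has derivative in $k_i$ bounded away from zero on $[0,1]$. By Hoeffding's inequality and a union
bound over at most $K^2$ coordinates, all of $F(\theta)$ is estimated within $1/(3L\bar\kappa)$ with
probability at least $2/3$.

Output the graph of any parameter in the class that fits the estimates to this accuracy. On the
stated event such a parameter exists and is within $2/(3L)$ of $\theta$. Nonzero weights are at least
$1/L$, so the graphs agree.

Finally, $D$ is bounded when $N\ge K^\rho$, which gives the last assertion.
\end{proof}

%% =====================================================================
\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{What sparsity saves} Under exact observation, sparsity reduces the number of instants from
$2K+2$ to $2s+2$. Under sequential practice, it cannot reduce the number of binary responses below
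the order of the number of concept pairs. The parameters in Lemma~\ref{lem:budget} have at most one
edge, so that obstruction is present even when all other quantities are known. The restriction to
sequential practice is essential. If many concepts may be practised simultaneously,
$O(K\log^2K)$ responses suffice, as the remark in the appendix shows.

\paragraph{Limitations} Theorem~\ref{thm:exact} proves uniqueness and does not supply an efficient
reconstruction. Its lower bounds concern state values under designs fixed in advance. They do not
cover derivative measurements or adaptive designs, and adaptivity can greatly reduce the number of
continuous measurements in other problems \cite{krieg}. Minimal designs with sequential practice are
necessarily ill-conditioned for fixed $s\ge2$ and large $K$, by Theorem~\ref{thm:noise}. We omit the
stochastic term of \cite{kb}, unknown item parameters, differences between learners, and learning
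caused by the assessment itself.

\paragraph{Future work} Two quantitative gaps remain. The coefficients of $1/N$ in the exponents of
\eqref{eq:small} do not match. With an unrestricted number of instants, the optimal adaptive number
of responses is known only to lie between the orders $K^2$ and $K^2\log K$.

%% =====================================================================
\section{Conclusion}\label{sec:conclusion}
%% =====================================================================

Among designs fixed in advance, exactly $2s+2$ noise-free assessments are needed to identify the
dissipative model with $s$-sparse transfer, for any number of concepts. One rest and one routine,
replayed at geometrically spaced speeds, attain this number. With noise, bounded parameters and one
concept practised at a time, forgetting limits what any assessment can reveal. Recovering the graph
then takes at least quadratically many responses, and the product of the numbers of assessments and
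responses is at least of order $K^3$.

%% =====================================================================
\appendix
\section{Proof of the upper bounds in Theorem~\ref{thm:noise}}
%% =====================================================================

\subsection{From a matrix to a schedule}

\begin{lemma}[Interleaving]\label{lem:pool}
Let $0<\eta\le1\le\ell$. Suppose that $G\in[0,1]^{m\times K}$ has row sums at most $\ell$, and that
$\|Gz\|_\infty\ge\eta\|z\|_\infty$ for every $z$ with at most $2s$ nonzero entries. Then some design
with $2m+2$ instants on one sequential schedule has amplification at most $C\ell/\eta$.
\end{lemma}

\begin{proof}
Begin with a rest of unit length, observed at both ends. For each row $n$ of $G$ and each
$p\in\{1,2\}$, add a session of unit length, observed at its end. Divide the session into $R$ equal
cycles. In each cycle, practise every concept $j$ alone at intensity $p$ for time $G_{nj}/(R\ell)$,
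and rest for the remainder.

Let $\epsilon=\|F(\theta)-F(\tilde\theta)\|_\infty$. The initial states differ by at most $\epsilon$.
During the initial rest mastery is at least $e^{-L}/4$, so
$|\Lambda_i-\tilde\Lambda_i|\le C\epsilon$.

Fix $i$ and $p$, and put $z_j=A_{ij}\phi_j(p)-\tilde A_{ij}\tilde\phi_j(p)$. This vector has at most
$2s$ nonzero entries. Identify session $(n,p)$ with $[0,1]$. Solving \eqref{eq:diff} on it gives
\[
\Bigl|\int_0^1w(t)(u_i-\tilde u_i)\,dt\Bigr|\le C\epsilon,\qquad
w(t):=(1-\tilde k_i(t))\exp\Bigl(-\int_t^1(u_i+\Lambda_i)\Bigr).
\]
We have $u_i,\tilde u_i\le sL$, and \eqref{eq:model} gives
$1-\tilde k_i\ge\min\{1/4,(1+sL^2)^{-1}\}$ at all times. Hence $w\ge c$, and $w$ has Lipschitz
constant at most $C$, independently of $R$.

Replace $w$ on each cycle by its value at the start of that cycle. The integral becomes
$\bar w\,(Gz)_n/\ell$ with $\bar w\ge c$. The error is at most
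\[
\frac CR\int_0^1|u_i-\tilde u_i|\,dt\le\frac{2sC\|z\|_\infty}{R\ell}.
\]
Maximising over $n$ gives $c\eta\|z\|_\infty\le C\ell\epsilon+C\|z\|_\infty/R$. Take $R$ to be an
integer exceeding a sufficiently large constant times $1/\eta$. Then
$\|z\|_\infty\le C\ell\epsilon/\eta$.

On $\Theta^L_{K,s}$, the gain $\alpha_j$ is a Lipschitz function of $A_{jj}\phi_j(1)$ and
$A_{jj}\phi_j(2)$, since these are bounded away from zero and have ratio $1+e^{-\alpha_j}$. Dividing
$A_{ij}\phi_j(1)$ by $\phi_j(1)\ge c$ then bounds the error in every $A_{ij}$ in the same way.
\end{proof}

\subsection{At least logarithmically many instants}

Take $C_0=\max\{72s,2^{4s}\}^2$, and let $C_0\log K\le N\le K$. Then $1\le D\le\log K$. Put
\[
d=\lceil8sD\rceil\le9sD,\qquad q=\lfloor N/(4d)\rfloor .
\]
We have $q\ge N/(8d)\ge x/(72s)\ge\sqrt x\ge2^{4s}$, and hence $q^{d/(4s)}\ge x^D=K$. A uniformly
random word of $\mathbb Z_q^d$ agrees with a given word in at least $d/(2s)$ positions with
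probability at most
\[
2^dq^{-d/(2s)}\le q^{-d/(4s)}\le1/K .
\]

Build a set of words as follows. While it has fewer than $K$ members, the union bound provides a word
$v$ that agrees with each member in fewer than $d/(2s)$ positions. Add all the shifts $v+t\bm1$,
$t\in\mathbb Z_q$. The set already chosen is invariant under shifts, so the new words also have this
property. They agree with one another nowhere. After $\lceil K/q\rceil$ steps, keep $K$ words and
assign one to each concept.

Let $G$ have a row for each pair of a position and a symbol. Its entry in column $j$ is $1$ if word
$j$ has that symbol in that position, and $0$ otherwise. Among any $2s$ of the words, each has a
position where it differs from all the others. So we may take $\eta=1$. The row sums are at most
\[
\ell=\lceil K/q\rceil\le2K/q\le144\,sKD/N .
\]
There are $m=qd\le N/4$ rows, so $2m+2\le N$. Lemma~\ref{lem:pool} gives the upper bound in
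\eqref{eq:large}.

\begin{remark}[simultaneous practice]
Take this matrix with $N=\lceil C_0\log K\rceil$. In session $(n,p)$, practise all concepts with
$G_{nj}=1$ simultaneously for the whole session. Then $u_i-\tilde u_i$ is the constant $(Gz)_n$, and
the proof of Lemma~\ref{lem:pool} gives amplification at most $C$. The argument for
Theorem~\ref{thm:binary}(b) then uses $O(K\log^2K)$ responses.
\end{remark}

\subsection{Few instants}

Let $N\ge8s+2$ and $m=\lfloor(N-2)/2\rfloor$, so that $m\ge\max\{4s,N/4\}$. Draw the entries of $G$
independently and uniformly from $[0,1]$. Put
\[
\ell=K,\qquad\eta=\tfrac18(24sK)^{-2s/(m-2s)} .
\]
For each set of $2s$ coordinates, choose an $\eta/(2s)$-net of the unit $\ell_\infty$ sphere on those
coordinates, with at most $(6s/\eta)^{2s}$ points.

A net point $z$ has an entry of modulus one, so $|(Gz)_n|\le2\eta$ has probability at most $4\eta$,
independently over $n$. The probability that some net point has $\|Gz\|_\infty\le2\eta$ is therefore
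at most
\[
(6sK/\eta)^{2s}(4\eta)^m=(24sK)^{2s}(4\eta)^{m-2s}<1 .
\]
Fix $G$ outside this event. Passing from a unit vector to a nearby point of its net changes $Gz$ by
at most $\eta$ in $\ell_\infty$, so $G$ satisfies the hypothesis of Lemma~\ref{lem:pool}. Finally,
$2s/(m-2s)\le4s/m\le\min\{1,16s/N\}$. Thus $\ell/\eta\le CK^{1+16s/N}$, which is the upper bound in
\eqref{eq:small}. \qed

%% =====================================================================
\end{document}
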